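# On the Cost of Universal Approximation in Testing Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Testing Bayesian Network (TBN) chooses its conditional probability tables by comparing posteriors with thresholds. Choi, Wang and Darwiche showed that TBN queries are universal approximators, using a number of testing nodes that grows with the accuracy and is exponential in the number of inputs. We show that two testing nodes always suffice, and that one does not. We also determine how large a TBN must be. For functions of $d$ variables with smoothness $s$, the best worst-case error at size $S$ has order $S^{-2s/d}$. A fixed polytree with at most three states per node attains this rate, whereas binary polytrees in general do not. Finally, we give matching upper and lower bounds under limits on the number of thresholds or testing nodes.

**Keywords:** Bayesian networks, testing Bayesian networks, function approximation, approximation rates

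## 1. Introduction

A Bayesian network is a model of a domain, but each of its queries is also a function from evidence to probabilities. These functions are quotients of multi-linear functions, which makes them far less flexible than neural networks. Choi and Darwiche (2018) and Choi, Wang and Darwiche (2018) removed this limitation by letting a node choose its conditional probability table (CPT) according to the posterior on its parents. Queries on the resulting *Testing Bayesian Networks (TBNs)* can approximate any continuous function. Later work studied conditional independence in TBNs (Shen et al., 2019) and their ability to recover from modeling errors (Huang and Darwiche, 2021).

The known construction is expensive. Theorem 1 of Choi, Wang and Darwiche approximates a monotonic function of one variable to error $\varepsilon$ with order $1/\varepsilon$ testing nodes. Their extension to $d$ variables uses at least order $\varepsilon^{-d}$ testing nodes for a Lipschitz function. We know of no later improvement, and of no lower bound.

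It is also unclear whether the efficient constructions for neural networks have counterparts here. A neuron can amplify its input, while a fixed CPT can only average. So universality leaves open whether TBNs are competitive at a given size.

Our first contribution is the exact number of testing nodes needed for universality, which is two. The network has $d+4$ nodes in total, whatever the function and the error.

Our second contribution is an error bound for every continuous function, together with lower bounds that hold for all TBNs. For functions of smoothness $s$ and networks with $S$ parameters and thresholds, the results are as follows. Here $C$ depends only on $d$ and $s$, and $\delta>0$ is fixed.

| Restriction on the TBN | Best worst-case error |
|---|---|
| one testing node | not universal |
| two testing nodes, $s\le1$ | $O(S^{-s/d})$, tight for $d=1$ |
| $K$ testing nodes, $C\le K\le S^{1-\delta}$ | $\Theta((SK\log S)^{-s/d})$ |
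| $T$ thresholds, $C\log S\le T\le S$ | $\Theta((ST)^{-s/d})$ |
| none | $\Theta(S^{-2s/d})$ |

In particular, the optimal size for Lipschitz functions is $\Theta(\varepsilon^{-d/2})$. The last rate is attained by a polytree with at most three states per node, and by a chain when $d=1$. Hence loops, large treewidth and large state spaces improve the worst-case error by at most a constant factor.

Section 2 fixes definitions and reviews related work, and Section 3 introduces two building blocks. Section 4 treats one and two testing nodes, and Section 5 gives the polytree construction. Section 6 proves optimality and Section 7 concludes. The appendix contains the arithmetic behind the polytree construction.

## 2. Technical Background

We first recall the functions that TBNs compute, and then the corresponding rates for neural networks.

### 2.1. TBN Queries as Functions

A TBN is a directed acyclic graph whose nodes have finitely many states, at least two each. A *regular* node has an ordinary CPT, and all roots are regular. A *testing* node $X$ has a threshold and two distributions, $\theta^+_{\cdot|\mathbf u}$ and $\theta^-_{\cdot|\mathbf u}$, for each state $\mathbf u$ of its parents.

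CPTs are selected in topological order. The posterior of $\mathbf u$, given the evidence on the ancestors of $X$, is compared with its threshold. Row $\mathbf u$ becomes $\theta^+_{\cdot|\mathbf u}$ if the test passes and $\theta^-_{\cdot|\mathbf u}$ otherwise. As in the original definition, a test may use $\ge$, $>$, $\le$ or $<$. Queries are answered in the selected Bayesian network, and $P^\star$ denotes a posterior.

An input $x\in[0,1]^d$ is soft evidence on binary nodes $E_1,\dots,E_d$, with likelihoods $x_i$ for $E_i=1$ and $1-x_i$ for $E_i=0$. The output is $g(x)=P^\star(Y=1)$ for a binary query node $Y$. Its *error* on a function $f:[0,1]^d\to[0,1]$ is $\sup_x|f(x)-g(x)|$. Our lower bounds allow evidence and query nodes anywhere in the graph. They use only inputs in $(0,1)^d$, where all posteriors are defined.

**Definition 1.** The *size* of a TBN is its total number of parameters and thresholds. A node with $a$ states and $n$ parent states contributes $an$ if it is regular and $2an+n$ if it is testing.

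Logarithms are binary, and $|\cdot|$ is the maximum norm on vectors.

**Definition 2.** For an integer $r\ge1$, let $e_r(f,h)$ be the supremum, over boxes in $[0,1]^d$ with sides at most $h$, of the uniform distance on the box from $f$ to the polynomials of total degree less than $r$.

For $s>0$ and $r=\lceil s\rceil$, the *Hölder class* $\mathcal H^s$ consists of the $C^{r-1}$ functions $f:[0,1]^d\to[0,1]$ whose derivatives of order $r-1$ satisfy $|\partial f(x)-\partial f(x')|\le|x-x'|^{s-r+1}$.

We have $e_1(f,h)\le\omega_f(h)$, where $\omega_f$ is the modulus of continuity. Taylor's theorem gives $e_{\lceil s\rceil}(f,h)=O(h^s)$ on $\mathcal H^s$. Implied constants may depend on $d,r,s,\delta$, but never on $f$.

### 2.2. Approximation Rates of Neural Networks

ReLU networks with $S$ weights attain the optimal rate $S^{-2s/d}$ (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020). With width $n$ and depth $L$, they attain $(n^2L^2\log n)^{-s/d}$. This is due to Shen, Yang and Zhang (2022) for $s\le1$ and to Nagler (2026) for all $s$. Kong et al. (2025) obtain related rates, up to logarithmic factors, for networks with threshold and linear units.

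By Theorem 4 of Choi, Wang and Darwiche, ReLU rates carry over to testing arithmetic circuits with unrestricted real parameters. Such circuits need not come from a TBN, so this gives no bound for TBN queries.

We borrow several ideas from this literature. Storing many digits in one parameter is the bit extraction technique of Koiran and Sontag (1997) and Bartlett, Maiorov and Meir (1998), which Yarotsky (2018) applied to approximation. Coding a function by differences of neighboring polynomials goes back to Kolmogorov and Tikhomirov (1959). Section 6 follows the counting arguments of Goldberg and Jerrum (1995) and Bartlett, Maiorov and Meir, and turns them into error bounds as in Yarotsky (2017).

We use one external theorem, a corollary of Warren (1968) given by Goldberg and Jerrum: if $p\ge v$, then $p$ real polynomials of degree at most $k$ in $v$ variables have at most $(8ekp/v)^v$ sign patterns in $\{-,0,+\}^p$.

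## 3. Computing with Posteriors

In all our constructions, the evidence nodes are roots with uniform priors. Posteriors are then marginals in the network where the $E_i$ are independent and $P(E_i=1)=x_i$. They are defined on the closed cube, depend only on ancestral evidence, and do not change when descendants are added. By the posterior of a binary node we mean that of its state $1$.

Our basic block is a *stage of width $m$*. It is a chain $X\to U\to X'$ with $X$ and $X'$ binary. The regular node $U$ has states $(i,u)$: it draws $i$ uniformly from $\{1,\dots,m\}$ and copies $X$ into $u$. Given $\tau_i\in[0,1]$ and affine maps $\ell_i^\pm:[0,1]\to[0,1]$, the testing node $X'$ gives its state $1$ the following probabilities.

| $U$ | test | $\theta^+$ | $\theta^-$ |
|---|---|---|---|
| $(i,1)$ | $P^\star(i,1)\ge\tau_i/m$ | $\ell_i^+(1)$ | $\ell_i^-(1)$ |
| $(i,0)$ | $P^\star(i,0)\le(1-\tau_i)/m$ | $\ell_i^+(0)$ | $\ell_i^-(0)$ |

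If $X$ has posterior $p$, both tests for $i$ pass exactly when $p\ge\tau_i$. The stage has size $O(m)$, and

$$P^\star(X'=1)=\frac1m\Big(\sum_{i:\,p\ge\tau_i}\ell_i^+(p)+\sum_{i:\,p<\tau_i}\ell_i^-(p)\Big).\tag{1}$$

**Definition 3.** A binary node *encodes* a real function $z(x)$ if its posterior is $\alpha+\beta z(x)$ for constants $\alpha$ and $\beta>0$.

Piecewise affine maps on $\mathbb R$ may have jumps, and we take them to be right-continuous.

**Lemma 1.** *Suppose $X$ encodes $z$, and $\varphi$ is piecewise affine with at most $m+1$ pieces. A stage of width $m$ then yields a node that encodes $\varphi(z)$.*

**Proof.** Write $\varphi(z)=\psi(p)$, where $p$ is the posterior of $X$. On $[0,1]$ we have $\psi(p)=\psi_0(p)+\sum_{i=1}^m\mathbf 1[p\ge\tau_i]\psi_i(p)$ for affine maps $\psi_i$ and numbers $\tau_i\in[0,1]$. Take $\ell_i^-=\frac12+\kappa\psi_0/m$ and $\ell_i^+=\ell_i^-+\kappa\psi_i$, with $\kappa>0$ small enough that these take values in $[0,1]$. Then (1) equals $\frac12+\kappa\psi(p)/m$. ∎

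Binary search does the same job with exponentially fewer thresholds.

**Lemma 2.** *If $\varphi$ has at most $2^j$ pieces, a network of binary nodes with size $O(2^j)$ and $2j$ thresholds yields a node that encodes $\varphi(z)$. If $\varphi$ is piecewise constant with values in $[0,1]$, the posterior can equal $\varphi(z)$.*

**Proof.** Define $\psi$ as above, with breakpoints $\tau_1\le\dots\le\tau_{2^j-1}$ in $[0,1]$; empty pieces are allowed. A *multiplexer* is a regular node with parents $A,Z_0,Z_1$ that copies $Z_A$. If the posterior of $A$ is $0$ or $1$, the multiplexer has the posterior of the selected parent.

Suppose the posteriors of $A_1,\dots,A_{t-1}$ are the first $t-1$ bits of the index of the piece containing $p$. Introduce $2^{t-1}$ roots whose priors are the breakpoints that binary search might examine next. A tree of multiplexers controlled by $A_1,\dots,A_{t-1}$ gives a node $Z$ whose posterior is the correct breakpoint $\tau$.

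Add a regular node $W$ with $P(W=1\mid X,Z)=(1+X-Z)/2$. Its posterior is $(1+p-\tau)/2$. A stage of width one compares this with $1/2$ and produces $A_t$ with posterior $\mathbf 1[p\ge\tau]$.

Finally, give $X$ one regular child for each affine piece $\ell$ of $\psi$, with posterior $\frac12+\kappa\ell(p)$ for a common small $\kappa>0$. In the piecewise constant case, use posterior $\ell$. A last tree of multiplexers selects the correct child. ∎

## 4. Expressiveness of One and Two Testing Nodes

We begin with monotonic functions. The staircase used by Choi, Wang and Darwiche, following Jones (1990), fits into a single stage.

**Theorem 1.** *Let $f:[0,1]\to[0,1]$ be continuous and monotonic, and let $0<\varepsilon<1/2$. Error at most $\varepsilon$ is attained at size $O(1/\varepsilon)$ by a chain of three nodes, one of them testing. It is also attained at size $O(1/\varepsilon)$ by a TBN with binary nodes and $2\lceil\log\frac1{2\varepsilon}\rceil$ thresholds.*

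**Proof.** By exchanging the output states, we may assume $f$ is nondecreasing. Let $m=\lceil1/(2\varepsilon)\rceil$. Each set $\{x:f(x)\ge(i-\frac12)/m\}$ is empty or has the form $[\tau_i,1]$. Take $\ell_i^-=0$, and take $\ell_i^+=1$ unless the set is empty, in which case $\ell_i^+=0$. Then (1) rounds $f(x)$ to a nearest multiple of $1/m$.

For the second claim, split $[0,1]$ into $2^j\ge1/(2\varepsilon)$ equal intervals, each containing its left endpoint. Apply Lemma 2 to the map sending $x$ to the midpoint of the interval containing $f(x)$. ∎

One more testing node gives every continuous function in every dimension. The reason is that a single test can read the sign of a multi-linear function, and a product of signs is the sign of a product.

**Theorem 2.** *For every continuous $f:[0,1]^d\to[0,1]$ and integers $n,m\ge1$, there is a TBN with $d+4$ nodes, two of them testing, that has size $O(n^d+m)$ and error at most $\omega_f(1/n)+1/m$.*

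**Proof.** Put $a_0=-1$, $a_n=2$ and $a_i=i/n$ for $0<i<n$. With $\operatorname{sgn}0=0$, define

$$G(x)=\sum_{\nu\in\{0,\dots,n-1\}^d}f(\nu/n)\prod_{j=1}^d\frac{\operatorname{sgn}(x_j-a_{\nu_j})-\operatorname{sgn}(x_j-a_{\nu_j+1})}{2}.$$

On the cube, the products are nonnegative and sum to one. The product for $\nu$ vanishes unless $|x-\nu/n|\le1/n$. Hence $|G-f|\le\omega_f(1/n)$. Expanding gives

$$G=\sum_{i=1}^Mc_i\operatorname{sgn}p_i,\qquad M=(n+1)^d,$$

where the $p_i$ are the multi-linear functions $\prod_j(x_j-a_{\mu_j})$ for $\mu\in\{0,\dots,n\}^d$.

Let $\kappa>0$ be small. Add a regular node $U$ with parents $E_1,\dots,E_d$ and states $(i,\sigma)$, where $\sigma=\pm1$. Its CPT is $P(i,\sigma\mid\mathbf e)=(1+\sigma\kappa p_i(\mathbf e))/(2M)$. By multi-linearity,

$$P^\star(i,\sigma)=\frac{1+\sigma\kappa p_i(x)}{2M}.$$

Give $U$ a binary testing child $X$. Row $(i,\sigma)$ tests $P^\star(i,\sigma)\ge1/(2M)$. It gives state $1$ probability $\frac12+\sigma\kappa c_i$ if the test passes, and $\frac12$ otherwise. Checking the three possible signs of each $p_i(x)$, we get

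$$P^\star(X=1)=\frac12+\frac{\kappa}{2M}\sum_ic_i\big(\operatorname{sgn}p_i(x)+\kappa p_i(x)\big).$$

For small $\kappa$, all entries are probabilities and $X$ encodes a function $z$ with $|z-G|\le1/(2m)$.

By (1), a stage of width $m$ can output $\frac1m\#\{1\le i\le m:z\ge(i-\frac12)/m\}$. This clips $z$ to $[0,1]$ and rounds it, adding at most $1/(2m)$ to the error. ∎

For $s\le1$, taking $m=n$ gives error $O(S^{-s/d})$ on $\mathcal H^s$ at size $S$. We next show that the second testing node is necessary, and that this rate is optimal for two testing nodes when $d=1$.

**Theorem 3.**

*(a) For every integer $j\ge1$, each TBN with at most one testing node has error at least $\frac12-\frac2j$ on $f(x)=\sin^2(\pi jx_1/2)$.*

*(b) Let $d=1$ and $s\le1$. For each $S$, there is $f\in\mathcal H^s$ on which every TBN with size at most $S$ and at most two testing nodes has error at least $(8S+4)^{-s}/19$.*

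**Proof.** (a) Set $x_2=\dots=x_d=\frac12$, which makes that evidence vacuous, and write $\lambda=x_1\in(0,1)$. Suppose the testing node is a proper descendant of $E_1$. For a state $e$ of $E_1$ and a parent state $\mathbf u$ of the testing node, $P(e)$ and $P(\mathbf u\mid e)$ do not depend on the selection. Moreover, $P(Y=1\mid e,\mathbf u)$ depends only on the selection in row $\mathbf u$. Thus

$$g(\lambda)=\sum_{e,\mathbf u}P(\mathbf u\mid e)\,\pi_e(\lambda)\,c_{e,\mathbf u}(\lambda),\tag{2}$$

where $\pi_e$ is the posterior of $E_1=e$, and $c_{e,\mathbf u}(\lambda)\in[0,1]$ is determined by the test in row $\mathbf u$. Here

$$\pi_1(\lambda)=\frac{a\lambda}{a\lambda+(1-a)(1-\lambda)},\qquad a=P(E_1=1).\tag{3}$$

Each tested posterior is affine in $\pi_1$, which is monotonic in $\lambda$. So each $c_{e,\mathbf u}$ changes value at most once. If no testing node is a proper descendant of $E_1$, the selection is constant, and (2) holds with a single $\mathbf u$ and constant $c_{e,\mathbf u}$.

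Each product $\pi_ec_{e,\mathbf u}$ has total variation at most $2$, and $\sum_{e,\mathbf u}P(\mathbf u\mid e)\le2$. So $g$ has total variation at most $4$. The function $f$ travels between $0$ and $1$ exactly $j$ times. Error $\varepsilon$ therefore requires $j(1-2\varepsilon)\le4$.

(b) Consider (2) at points $\lambda_1<\lambda_2<\lambda_3$ of $[\frac14,\frac34]$. By (3), $\pi_e(\lambda_2)\le9\pi_e(\lambda_i)$ for $i=1,3$. Also, $c_{e,\mathbf u}(\lambda_2)$ equals $c_{e,\mathbf u}(\lambda_1)$ or $c_{e,\mathbf u}(\lambda_3)$. So a TBN with at most one testing node satisfies

$$g(\lambda_2)\le9\big(g(\lambda_1)+g(\lambda_3)\big).\tag{4}$$

Divide $[\frac14,\frac34]$ into $2S+1$ equal closed intervals. On each, let $f$ be the $s$-th power of the distance to the nearer endpoint, and let $f=0$ elsewhere. Then $f\in\mathcal H^s$.

The topologically first testing node changes its selection at no more than $S$ points, and each such point lies in at most two intervals. On some interval its selection is constant, so (4) holds there. Applying (4) to the endpoints and midpoint gives $(8S+4)^{-s}-\varepsilon\le18\varepsilon$. ∎

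## 5. Expressiveness of Polytrees

Additional testing nodes can reduce the size to its square root. To state this for every continuous function, fix $r\ge1$ and put

$$\Delta(N)=e_r(f,N^{-1/d})+N^{-r/d}.$$

This is nonincreasing in $N$. For $f\in\mathcal H^s$ and $r=\lceil s\rceil$, it is $O(N^{-s/d})$.

**Theorem 4.** *Let $f:[0,1]^d\to[0,1]$ be continuous.*

*(a) For integers $1\le K\le S$, there is a TBN with size $O(S)$, $O(K)$ testing nodes and error $O(\Delta(SK\log(2S/K)))$. Its graph is a polytree, and a chain if $d=1$. If $K=S$, every node has at most three states.*

*(b) For integers $S,T$ with $\log(2S)\le T\le S$, there is a TBN with size $O(S)$, $O(T)$ thresholds and error $O(\Delta(ST))$.*

*In both cases the graph does not depend on $f$.*

The network rounds its inputs, computes with a single encoded number, and converts that number into the output probability. The last step needs care, since the scale $\beta$ of the encoding has by then become tiny. The next lemma uses a third state to perform both the rounding and the conversion, at a cost independent of $\beta$.

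**Lemma 3.** *Suppose $X$ encodes a function $z$ with values in $[0,1]$. Let $m,k\ge1$, $b=m+1$, $D=b^k$ and $0<\eta<1$. One can attach to $X$ a chain with size $O(mk)$, $k$ testing nodes, $3mk$ thresholds and at most $3m$ states per node, ending in a binary node $X'$ with the following property. For each input there is $v\in\{0,\dots,D-1\}$ such that*

$$|z-v/D|\le2/D\qquad\text{and}\qquad|P^\star(X'=1)-v/D|\le\eta.$$

**Proof.** The chain is $X\to Z_0\to U_1\to Z_1\to\dots\to U_k\to Z_k\to X'$. Each $Z_t$ has states *open*, *yes* and *no*. Let $p_t=P^\star(Z_t=\textit{open})$, and let $X$ have posterior $\alpha+\beta z$.

Given $X=u$, the regular node $Z_0$ is *open* with probability $(1-\eta)(1+c(u-\alpha)/\beta)$ and is *no* otherwise. Choose $0<c\le1/D$ so small that these are probabilities and $(1-\eta)e^c\le1$. Then $p_0=(1-\eta)e^{cy_0}$, where $y_0=\ln(1+cz)/c$. We have $y_0\in[0,1]$ and $0\le z-y_0\le c/2$.

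We maintain the invariant

$$p_t=(1-\eta)\,b^{-t}e^{cy_t},\qquad0\le y_t\le b^{-t}.\tag{5}$$

Node $U_t$ pairs $Z_{t-1}$ with a uniform $i\in\{1,\dots,m\}$. The testing node $Z_t$ keeps the states *yes* and *no*, whatever their tests give. Row $(i,\textit{open})$ tests whether its posterior $p_{t-1}/m$ is at least $(1-\eta)b^{1-t}e^{cib^{-t}}/m$. This threshold lies in $[0,1]$, and the test passes exactly when $y_{t-1}\ge ib^{-t}$. The two distributions of the row are

| | *open* | *yes* | *no* |
|---|---|---|---|
| fail | $1/b$ | $0$ | $m/b$ |
| pass | $(1-\gamma_i)/b$ | $m/b$ | $\gamma_i/b$ |

where $\gamma_i=m\big(e^{-c(i-1)b^{-t}}-e^{-cib^{-t}}\big)\in[0,c]$.

The passing rows are $i=1,\dots,a_t$ for some $0\le a_t\le m$. The sum of their $\gamma_i$ telescopes, so

$$p_t=\frac{p_{t-1}}b\Big(1-\frac1m\sum_{i\le a_t}\gamma_i\Big)=\frac{p_{t-1}}b\,e^{-ca_tb^{-t}}.$$

This proves (5) with $y_t=y_{t-1}-a_tb^{-t}$. The probability of *yes* increases by $p_{t-1}a_t/b$, which lies between $(1-\eta)a_tb^{-t}$ and $a_tb^{-t}$.

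Let $X'$ indicate $Z_k=\textit{yes}$, and put $v/D=\sum_ta_tb^{-t}=y_0-y_k$. Then $P^\star(X'=1)$ is within $\eta$ of $v/D$, and $|z-v/D|\le c/2+1/D\le2/D$. ∎

The middle part of the network works with finitely many numbers. A map on a finite subset of $\mathbb R$ *has $p$ pieces* if the set splits into at most $p$ runs of consecutive elements, on each of which the map is affine. Given integers $B$ and $w$, we use two operations.

- A *round* is a map with $B^2$ pieces.
- A *reduction* is a map $z\mapsto z\bmod2^a$ on a finite subset of $[0,2^{a+w})$, for an integer $a$.

**Lemma 4.** *Let $B$ be a power of two exceeding a constant $B_0(d,r)$, and let $\log B\le w\le2B^2$. Put $N=B^2w$, and let $D$ be a power of two with $N^{r+1}\le D\le N^{r+3}$. There are $c_1,\dots,c_d>0$ and a composition $\Phi$ of $O(1)$ rounds and reductions such that*

$$\Big|\Phi\Big(\sum_ic_iv_i\Big)-f(x)\Big|=O(\Delta(N))$$

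*whenever $v\in\{0,\dots,D-1\}^d$, $x\in[0,1]^d$ and $|x-v/D|\le2/D$. The number and order of the operations do not depend on $f$.*

The proof is in Appendix A.

**Proof of Theorem 4.** Let $B$ be the least power of two with $B^2\ge S$, so $B^2<4S$. If $B\le B_0$, then $S$ is bounded and the claimed error bound is at least a constant, so there is nothing to prove.

In case (a), let $w=\lceil K\log(2S/K)\rceil$, and let $b$ be the least power of two with $b\ge1+S/K$. In case (b), let $w=T$ and $b=2$. Put $m=b-1$.

In both cases $\log B\le w\le2B^2$. For (a), this follows from $(2S/K)^K\ge2S$ and from $\log(2t)\le2t$ for $t\ge1$. Put $N=B^2w\ge Sw$, and let $D=b^k$ be the least power of $b$ with $D\ge N^{r+1}$. Since $b\le4S\le N^2$, Lemma 4 applies. Also $k=O(w/\log b)$, because $\log D=O(\log B)$.

*Decomposing the operations.* A reduction is a composition of $\lceil w/\log b\rceil$ maps with $m+1$ pieces: reduce modulo $2^ab^t$ for $t=\lceil w/\log b\rceil-1,\dots,0$.

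A round $\varphi$ is a composition of $\lceil B^2/m\rceil$ such maps. To see this, choose $\Lambda$ so that all values of $\varphi-\Lambda$ lie below the domain of $\varphi$. Repeatedly apply $\varphi-\Lambda$ on the highest $m$ unprocessed pieces and the identity on everything below them. Add $\Lambda$ in the last map.

We decompose the reductions in both cases, and the rounds in case (a) only. Extend each resulting map to $\mathbb R$, placing its breakpoints outside its finite domain. The extended composition $\Phi$ is then continuous at every point $\sum_ic_iv_i$.

*The network.* Apply Lemma 3 to each $E_i$. This gives posteriors $P_i$ and integers $v_i$ with $|P_i-v_i/D|\le\eta$ and $|x_i-v_i/D|\le2/D$. A regular binary node with two binary parents can form any convex combination of their posteriors. So $d-1$ such nodes give a node that encodes $z=D\sum_ic_iP_i$.

Since $\Phi$ does not depend on $\eta$, we can take $\eta\le N^{-r/d}$ so small that

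$$\Big|\Phi(z)-\Phi\Big(\sum_ic_iv_i\Big)\Big|\le N^{-r/d}$$

for all inputs. Implement $\Phi$ using Lemma 1 for maps with $m+1$ pieces and, in case (b), Lemma 2 for the rounds. Two more stages clip the encoded value to $[0,1]$. A final use of Lemma 3 produces the query node and adds at most $2/D+\eta$ to the error. The total error is $O(\Delta(N))$, and $\Delta(N)\le\Delta(Sw)$.

*The cost.* In case (a), $S/K\le m\le4S/K$. Hence $B^2/m\le4K$ and $w/\log b\le2K$. There are $O(K)$ testing nodes, and the size is $O(Km)=O(S)$. The graph consists of $d$ chains that merge into one. If $K=S$, then $m=1$ and no node has more than three states.

In case (b), each round has size $O(S)$ and $O(\log B)=O(T)$ thresholds. Everything else has size $O(T)$. ∎

The third state cannot be dropped. Without it, polytrees need order $1/\varepsilon$ thresholds even for a monotonic cubic.

**Theorem 5.** *Let $d=1$ and $f(x)=3x^2-2x^3$. A polytree TBN with binary nodes and $T$ thresholds has error at least $2/(27(T+1))$ on $f$.*

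**Proof.** Suppose there is a directed path $E_1=X_0\to\dots\to X_k=Y$. In a polytree, the other parents of $X_i$ and their ancestors are disjoint from $X_{i-1}$ and its ancestors. So these parents have a fixed distribution and are independent of $X_{i-1}$.

If $X_{i-1}$ has posterior $p$, every test at $X_i$ therefore compares a fixed multiple of $p$ or $1-p$ with a threshold. Let $X_i$ have $T_i$ thresholds. Its posterior is a function of $p$ that is affine, with slope in $[-1,1]$, on each of at most $T_i+1$ intervals partitioning $[0,1]$. Single points count as intervals.

Such a function maps a union of $j$ disjoint intervals to a union of at most $j+T_i$ intervals, without increasing the total length. By (3), as $x$ ranges over $I=[\frac13,\frac23]$, the posterior of $E_1$ is constant or ranges over an interval of length

$$\frac{4o}{1+4o}-\frac{o}{1+o}\le\frac13,$$

where $o$ is its odds at $x=\frac13$. Hence $g(I)$ is a union of at most $T+1$ intervals of total length at most $\frac13$.

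If there is no directed path from $E_1$ to $Y$, all CPTs relevant to the query are fixed. Then $g$ is affine in the posterior of $E_1$, with slope in $[-1,1]$, and the same conclusion holds.

The interval $f(I)$ has length $\frac{13}{27}$ and lies within the error $\varepsilon$ of $g(I)$. So $\frac{13}{27}\le\frac13+2\varepsilon(T+1)$. ∎

For the same cubic, Theorem 4(a) gives chains with at most three states per node and error $O(S^{-2r})$, for every fixed $r\ge4$.

## 6. Optimal Approximation Rates

We now show that no other graph or choice of real parameters does better. The argument counts the ways in which a TBN can answer a fixed list of comparisons.

**Lemma 5.** *Fix $M$ pairs $(x^j,t_j)\in(0,1)^d\times\mathbb R$. Consider all TBNs with size at most $S\ge2$, at most $T$ thresholds and at most $K$ testing nodes. For an absolute constant $C_0$, the number of vectors $(\mathbf 1[g(x^j)\ge t_j])_{j\le M}$ that they produce is at most*

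$$\min\Big\{(M2^TS^{C_0})^S,\ (MS^{C_0})^{S(K+1)}\Big\}.$$

**Proof.** A node with $k$ parents contributes at least $2^{k+1}$ to the size. So there are at most $S/2$ nodes and $S$ edges. This leaves $S^{O(S)}$ choices of the graph, state counts, node types, comparison symbols, evidence nodes and query node. Fix one choice, and regard the parameters and thresholds as $S$ real variables.

Fix an input and an assignment of outcomes to the tests. A test with threshold $\tau$ is decided by the sign of $P(\mathbf u,\text{ev})-\tau P(\text{ev})$, where ev is the ancestral evidence. This is a polynomial of degree at most $S$, and it depends only on the outcomes at earlier nodes. The comparison of $g(x^j)$ with $t_j$ is likewise decided by a polynomial of degree at most $S$.

Over all inputs and assignments, there are at most $MS2^T$ such polynomials. Their signs determine the actual outcomes, in topological order, and then the vector. Warren's bound gives at most $(8eMS2^T)^S$ vectors.

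Alternatively, visit the testing nodes in topological order. Once the earlier outcomes are fixed at all $M$ inputs, those at the next node are decided by at most $MS$ polynomials. They have at most $(8eMS)^S$ possibilities. The same holds for the final comparisons, giving $(8eMS)^{S(K+1)}$ vectors. ∎

For a class of TBNs, let $\mathcal E$ be the supremum over $f\in\mathcal H^s$ of the infimum of the errors on $f$ within the class. The graph may depend on $f$.

**Theorem 6.** *Let $s>0$, $d\ge1$ and $0<\delta<1$. There is a constant $C=C(d,s)$ such that the following hold for $S\ge C$.*

*(a) For TBNs of size at most $S$, $\mathcal E=\Theta(S^{-2s/d})$. The same holds for polytrees of size at most $S$ with at most three states per node.*

*(b) For size at most $S$ and at most $T$ thresholds, where $C\log S\le T\le S$, we have $\mathcal E=\Theta((ST)^{-s/d})$.*

*(c) For size at most $S$ and at most $K$ testing nodes, where $C\le K\le S^{1-\delta}$, we have $\mathcal E=\Theta((SK\log S)^{-s/d})$.*

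**Proof.** For the upper bounds, apply Theorem 4 with $r=\lceil s\rceil$, after dividing the budgets by a large constant and rounding down. Use $K=S$ for (a), and $\log(S/K)\ge\delta\log S$ for (c).

For the lower bounds, let $V$ be $S^2$, $ST$ or $SK\log S$, respectively. Suppose all $2^M$ vectors occur in Lemma 5. Taking logarithms gives

$$M=O\Big(V\Big(1+\frac{\log M}{\log S}\Big)\Big).$$

Since $V\le S^3$, a ratio $\rho=M/V\ge1$ satisfies $\rho=O(1+\log\rho)$. Hence $M\le C_1V$ for a constant $C_1$.

Let $n$ be the least integer with $n^d>C_1V$. Fix a smooth function $\phi$ supported in $(0,1)^d$ and equal to $1$ at the center. For a small $c=c(d,s)>0$, all the functions

$$\frac12+cn^{-s}\sum_{\nu\in\{0,\dots,n-1\}^d}\pm\,\phi(nx-\nu)$$

belong to $\mathcal H^s$. Suppose each could be approximated with error less than $cn^{-s}$. Comparing the outputs with $\frac12$ at the $n^d$ cell centers would then produce all $2^{n^d}$ vectors, which is impossible. Hence $\mathcal E\ge cn^{-s}=\Omega(V^{-s/d})$. ∎

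We close with the monotonic functions of the original theorem. If such a function is $1$-Lipschitz, Theorem 4 reduces the size from $O(1/\varepsilon)$ to $O(\varepsilon^{-1/2})$. With continuity alone, the size in Theorem 1 is optimal.

**Theorem 7.** *If $\varepsilon<1/(2S+2)$, some continuous nondecreasing $f:[0,1]\to[0,1]$ is not approximated to error $\varepsilon$ by any TBN of size at most $S$.*

**Proof.** Put $J=S+1$. Take $n$ distinct points of $(0,1)$, and pair each with every level $(i-\frac12)/J$, for $1\le i\le J$. There are $\binom{n+J}{J}$ nondecreasing assignments of values in $\{0,1/J,\dots,1\}$ to these points. Each extends to a continuous nondecreasing function.

An approximation with error less than $1/(2J)$ determines the assignment through its $nJ$ comparisons. For fixed $S$, Lemma 5 allows at most a constant times $n^S$ comparison vectors. But $\binom{n+J}{J}$ grows like $n^{S+1}$. ∎

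## 7. Conclusion

We quantified the cost of universal approximation by TBN queries. Exactly two testing nodes are needed. With more of them, TBNs match the optimal rates of ReLU networks on Hölder classes, although all their parameters are probabilities. A polytree with three states per node is already optimal among all TBNs.

Some cases remain open. For two testing nodes, $d\ge2$ and $s\le1$, our bounds differ by a factor $(\log S)^{s/d}$. A gap of at most this order also remains when $K=S^{1-o(1)}$ and $K=o(S)$. We have not determined the least $K$ at which Theorem 6(c) begins to hold. Finally, all results concern threshold selection with exact real parameters. As with bit extraction in neural networks, the parameters of Theorem 4 need high precision, and we make no claim that training will find them.

## Appendix A. Computing with a Single Number

We prove Lemma 4. We first show how rounds perform arithmetic, then how rounds and reductions read a large table, and finally how to store $f$ in such tables.

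### A.1. Arithmetic

A *digit* is an element of $\{0,\dots,B-1\}$. For a list $z=(z_1,\dots,z_q)$ of $q\ge2$ digits, write $[z]=\sum_iz_iB^{q-i}$. All lists have length $O(1)$. A *state* is a pair $(z,\alpha)$ with $\alpha$ real. It is stored as the number $[z]+\lambda\alpha$ for a small scale $\lambda>0$.

**Lemma 6.** *Fix a finite set of states, a positive function $a$ of one digit, and real functions $g_2,\dots,g_q$ of two digits. For all sufficiently small $\lambda>0$, the map*

$$[z]+\lambda\alpha\ \longmapsto\ a(z_1)\alpha+\sum_{i=2}^qg_i(z_1,z_i)$$

*is a composition of $q$ rounds.*

**Proof.** For $i=2,\dots,q$ in turn, subtract $z_iB^{q-i}$ and add $\lambda g_i(z_1,z_i)/a(z_1)$. Before step $i$, the stored number is

$$z_1B^{q-1}+\sum_{j\ge i}z_jB^{q-j}+\lambda\Big(\alpha+\sum_{2\le j<i}\frac{g_j(z_1,z_j)}{a(z_1)}\Big).$$

For small $\lambda$, the last term always has absolute value less than $\frac12$. Numbers with different pairs $(z_1,z_i)$ then lie in disjoint intervals, so the step has $B^2$ pieces. A final map with $B$ pieces subtracts $z_1B^{q-1}$ and multiplies by $a(z_1)/\lambda$. ∎

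An *instruction* replaces $(z,\alpha)$ by $(z',\alpha')$, subject to two conditions. Each digit of $z'$ is a function of $z_1$ and one other digit of $z$. Also, $\alpha'=a(z_1)\alpha+\gamma(z_1,z_2)$ for a positive function $a$ and a real function $\gamma$.

The number $[z']+\lambda'\alpha'$ has the form in Lemma 6. So an instruction costs $O(1)$ rounds if $\lambda$ is small enough given $\lambda'$. In a sequence of instructions, we choose the scales from last to first. Every sequence starts with $\alpha=0$, so its first scale is unconstrained.

Instructions can permute, copy and delete digits. By first moving a digit to the front, they can append any function of any two digits, including the low and high digits of their sum or product. Schoolbook addition and multiplication of integers with $O(1)$ digits therefore cost $O(1)$ rounds. So does extracting a fixed range of bits: since $B$ is a power of two, each output digit depends on at most two input digits.

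### A.2. Tables

**Lemma 7.** *Let $F$ map $\{0,\dots,M-1\}$ to digits, where $M=O(N/\log B)$, and let $B$ be sufficiently large. Suppose the list $z$ holds the digits of an index $\iota<M$ in fixed positions. Then $O(1)$ rounds and reductions map $[z]$ to $[(z,F(\iota))]$.*

**Proof.** Let $L=\lceil M/B^2\rceil$. Then $L\log B=O(w)$, and $L\le B^3$ for large $B$. Extend $F$ by zeros. Write $\iota=i+B^2j$ with $i<B^2$ and $j=j_0+j_1B+j_2B^2<L$, where $j_0,j_1,j_2$ are digits. Define

$$W_i=\sum_{t=0}^{L-1}F(i+B^2t)\,B^{L-1-t}.$$

Move the two digits of $i$ to the front and set $\alpha=W_i$. For $t=0,1,2$, move $j_t$ to the front and multiply $\alpha$ by $B^{j_tB^t}$. Restore the order of the list, and use Lemma 6 to output

$$W_iB^j+B^{-q}[z].$$

This number is less than $B^{2L}$. Its fractional part is $B^{-q}[z]$, and its digit of weight $B^{L-1}$ is $F(\iota)$.

Reduce modulo $B^L$, which takes $O(1)$ reductions. Now $F(\iota)$ is the leading digit, so one round can subtract $F(\iota)B^{L-1}$ and add $F(\iota)B^{-q-1}$. Reduce modulo $1$, again with $O(1)$ reductions, and multiply by $B^{q+1}$. The result is $B[z]+F(\iota)$. ∎

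### A.3. Proof of Lemma 4

*Local polynomials.* Put $\varepsilon=\Delta(N)$, so $N^{-r}\le\varepsilon\le2$. Let $n$ be the least power of two with $n\ge3N^{1/d}$. For large $B$, we have $2n\le D$.

For $\nu\in\{0,\dots,n-1\}^d$, call $(\nu+[0,1]^d)/n$ a *cell*. Its *neighborhood* is the intersection of $(\nu+[-1,2]^d)/n$ with the cube, and has sides at most $N^{-1/d}$. So some polynomial $P_\nu(t)$ of degree less than $r$ satisfies $|P_\nu(nx)-f(x)|\le\varepsilon$ on the neighborhood.

Expand $P_\nu/\varepsilon$ in monomials of $t-\nu$, round the coefficients, and add a sufficiently large integer constant. This gives a polynomial $Q_\nu$ with integer coefficients such that

$$0\le\varepsilon Q_\nu(nx)-f(x)\le C_2\varepsilon\tag{6}$$

on the neighborhood, where $C_2=C_2(d,r)$.

Let $\mathbf e_1$ be the first unit vector. For adjacent cells $\nu$ and $\nu+\mathbf e_1$, consider the *increment*

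$$u\longmapsto(Q_{\nu+\mathbf e_1}-Q_\nu)(\nu+u).$$

It has integer coefficients, and by (6) it is bounded by $C_2$ on $[0,1]^d$. All norms on polynomials of degree less than $r$ are equivalent. So the increments lie in a finite set whose cardinality $A$ depends only on $d$ and $r$.

*Blocks.* Let $n_0$ be the largest power of two with $(2A)^{n_0}\le B$. Then $n_0=\Theta(\log B)$, and $n_0$ divides $n$ for large $B$. Group the cells into *blocks* of $n_0$ consecutive cells in direction $\mathbf e_1$. There are $n^d/n_0=O(N/\log B)$ blocks.

The sequence of increments in a block has at most $A^{n_0-1}\le B$ possibilities, so one digit $\kappa$ can name it. If the block starts at $\nu_0$ and $\nu=\nu_0+\mu\mathbf e_1$, then

$$Q_\nu(\nu_0+u)=Q_{\nu_0}(\nu_0+u)+R_{\kappa,\mu}(u).\tag{7}$$

Here $R_{\kappa,\mu}$ is the sum of the first $\mu$ increments, the $j$-th being evaluated at $u-(j-1)\mathbf e_1$. It has integer coefficients and depends only on the two digits $\kappa$ and $\mu$.

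*The computation.* Given $v$, let $\nu=\lfloor nv/D\rfloor$ coordinatewise, and let $\nu_0$ start the block containing $\nu$. Put $v'=v-(D/n)\nu_0$, and write $Q_\nu(\nu_0+u)=\sum_{\mathbf k}a_{\mathbf k}u^{\mathbf k}$. We compute the integer

$$J=(D/n)^{r-1}Q_\nu(nv/D)=\sum_{\mathbf k}a_{\mathbf k}\,(v')^{\mathbf k}\,(D/n)^{r-1-(k_1+\dots+k_d)}.\tag{8}$$

By (6), $0\le J\le D^{r-1}(N^r+C_2)$. Since $N\le2B^4$, there is a constant $q_0=q_0(d,r)\ge2$ such that $B^{q_0}$ exceeds this bound, $D$ and $n^d$. It therefore suffices to evaluate (8) modulo $B^{q_0}$.

Take $c_i=B^{q_0(d-i)}$, so that $\sum_ic_iv_i$ stores the digits of $v_1,\dots,v_d$. The map $\Phi$ proceeds as follows.

1. Compute $\mu$, $v'$ and the index of the block, by extracting ranges of bits and by arithmetic.
2. Read $\kappa$ and the coefficients of $Q_{\nu_0}(\nu_0+u)$ modulo $B^{q_0}$. These are $O(1)$ digits per block, so $O(1)$ uses of Lemma 7 suffice.
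3. Append the coefficients of $R_{\kappa,\mu}$ modulo $B^{q_0}$. Each of their digits is a function of $\kappa$ and $\mu$.
4. Evaluate (7) and (8) modulo $B^{q_0}$, keep only the digits of $J$, and multiply by $\varepsilon(n/D)^{r-1}$.

This is a fixed sequence of $O(1)$ rounds and reductions, and its output is $\varepsilon Q_\nu(nv/D)$.

*The error.* If $|x-v/D|\le2/D\le1/n$, then $x$ lies in the neighborhood of cell $\nu$. By (6), the polynomial $u\mapsto\varepsilon Q_\nu(\nu+u)$ is $O(1)$ on $[0,1]^d$. It is therefore $O(1)$-Lipschitz on $[-1,2]^d$. Since $n<6N$ and $D\ge N^{r+1}$,

$$|\varepsilon Q_\nu(nv/D)-f(x)|\le O(n/D)+C_2\varepsilon=O(N^{-r})+C_2\varepsilon=O(\Delta(N)).\qquad∎$$
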